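# Moral Hazard without the First-Order Approach: hardness and smoothed polynomial computation of optimal contracts and Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of the classical Principal-Agent problem with a risk-averse Agent, a scalar effort and polynomial data, and of the game in which two Principals compete for that Agent. We give an algorithm that returns an exactly incentive compatible contract and certifies that it is $\varepsilon$-optimal. Its running time is always polynomial in $1/\varepsilon$. If a single number, the price of the output, is slightly perturbed at random, then with high probability the running time is polynomial in $\log(1/\varepsilon)$. The Agent's problem is not perturbed, and it may be nonconcave or degenerate. We obtain the same guarantees for $\varepsilon$-Nash equilibria of the competition game, under any tie-breaking rule. We also prove that the perturbation cannot be removed unless P = NP. Even with monotone likelihood ratios and a convex cost, it is NP-hard to determine the sign of the Principal's value or to decide whether the game has a Nash equilibrium.

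## 1. Introduction

**The Principal-Agent problem.** A risk-neutral Principal (she) pays an Agent (he) a wage $\xi$ that depends on an outcome $X$. The law of $X$ is controlled by a hidden effort $a\in A$. Given the Agent's utility $u$, cost $c$ and reservation utility $R$, she solves

$$
V(R)=\max_{\xi,\,a}\Big\{\mathbb E^a[X-\xi]\ :\ \mathbb E^a[u(\xi)]-c(a)\ge R,\quad a\in\operatorname*{arg\,max}_{b\in A}\ \mathbb E^b[u(\xi)]-c(b)\Big\}.\tag{P}
$$

Replacing the last constraint by a first-order condition can give a wrong answer [Mi]. The known justifications of this replacement, such as [Ro, Je, AW], restrict the primitives or the reservation utility.

### The polynomial approach

Renner and Schmedders [RS] avoid these restrictions when the Agent's expected utility is polynomial or rational in the effort. They turn (P) into an equivalent single-level program by means of sums of squares. That program is nonconvex, so the reformulation does not say whether (P) can be solved efficiently.

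### Two Principals in competition

This question is central to the model of Briceño-Arias, Hernández-Santibáñez and Moreno-Garrido [BHM], in which two Principals bid for an exclusive Agent. They characterize the Nash equilibria through the signs of the two value functions, and locate the sign changes by bisection or Newton's method. Each step requires the global value of (P). They estimate it by a multistart local method, and observe that this limits the accuracy of the whole procedure.

We answer the question for a scalar effort and any number of outcomes.

1. Problem (P) can always be solved to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. For every instance, and all output prices outside a small set, the same algorithm takes time polynomial in $\log(1/\varepsilon)$ (Theorem 2.7).
2. The same holds for $\varepsilon$-Nash equilibria of the game, when each Principal's price and fixed revenue are perturbed (Theorem 2.8).
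3. Without perturbation, the sign of $V$ and the existence of a Nash equilibrium are NP-hard to decide, for every fixed smooth utility with $u''<0$ (Theorem 3.2 and Corollary 3.3).

The logarithmic bound is the main result. On an effort interval of length $\delta$ we construct a convex relaxation whose error is of order $\delta^2$, except for one term. That term reflects the unknown curvature of the Agent's payoff, which may be exponentially small and is not randomized by the price. We control it by showing that the curvature is almost monotone along nearly optimal contracts, as long as the Principal's marginal profit keeps its sign and order of magnitude.

### Related literature

Grossman and Hart [GH] showed that implementing a given effort is a convex problem in utility units. Methods that do not rely on the first-order approach appear in [RS, KR, AW]. We know of no polynomial bound on their running time when the effort is also optimized. Competition for an exclusive Agent was studied earlier in [BM].

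For a risk-neutral Agent, Dütting, Roughgarden and Talgam-Cohen [DRT] convert approximate into exact incentive compatibility at a square-root loss, and Zuo [Zu] uses this conversion with continuous actions. Lemma A.3 adapts their idea to risk aversion, and our worst-case bound follows from it. Klimm, Lippke and Warode [KLW] prove NP-hardness and give approximation schemes polynomial in $1/\varepsilon$ for a risk-neutral Agent with many efforts and a scalar contract. Sugishita and Carvalho [SC] prove hardness for bilevel linear programs with one leader variable. In our setting it is the follower who has one variable. Our reduction starts from Matsui's construction [Ma] for quadratic programs with one negative eigenvalue, a class first shown to be hard in [PV].

Smoothed analysis is due to Spielman and Teng [ST]. It has been applied to discrete problems [BV] and to low-rank quasi-concave minimization [KN]. Generic quadratic growth [DIL] and the role of second-order bounds in branch and bound [DK] are also known ideas. Our contribution is to obtain such bounds for (P), with polynomial constants and without any constraint qualification.

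### Overview of the paper

Section 2 presents the model, the algorithm and its analysis. Section 3 contains the hardness results, and Section 4 concludes. The appendices collect elementary properties of (P) and treat finite precision.

## 2. The model and the computation of its equilibria

Let $A=[-1,1]$. The outcome takes rational values $x_0,\dots,x_n$ with probabilities $p_0(a),\dots,p_n(a)$. The functions $p_j$ and $c$ are polynomials with rational coefficients. Set $h=u^{-1}$. As in [GH], we describe a contract by its utility levels $v\in\Xi=[\underline v,\overline v]^{n+1}$, with rational bounds. At the output price $\theta$, the payoffs are

$$
U(v,a)=\sum_jp_j(a)v_j-c(a),\qquad \Pi_\theta(v,a)=\sum_jp_j(a)\big(\theta x_j-h(v_j)\big).
$$

We denote the value of (P) by $V_\theta(R)$, with $V_\theta(R)=-\infty$ if (P) is infeasible. We omit $\theta$ and $R$ when they are fixed.

**Assumption 2.1.** We are given an integer $L\ge2$ and $\sigma\in(0,1/2]$ such that the following hold.

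(i) The number $n$, the degrees, $|x_j|$, $\max_A|c|$, $|\underline v|$ and $|\overline v|$ are at most $L$.

(ii) The function $h$ is continuous on $[\underline v,\overline v]$ and $C^2$ in its interior, with $|h|\le L$, $0\le h'\le L$ and $h''\ge1/L$. It can be evaluated in time polynomial in the number of digits.

(iii) Effort is productive: $\frac{d}{da}\mathbb E^a[X]\ge1/L$ on $A$.

(iv) For all $j$ and all $\theta\in[1,1+\sigma]$, we have $h(\underline v)\le\theta x_j\le h(\overline v)-4$.

Condition (iv) allows limited liability and requires the wage cap to exceed the largest output. The number 4 only fixes the monetary unit. We assume neither full support nor monotone likelihood ratios, and the cost need not be convex. The three numerical examples of [BHM] are covered once wages are restricted to such an interval.

Below, a *polynomial* running time is always polynomial in $L$ and in the bit size of the data, in addition to the parameters mentioned.

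### 2.1. Almost feasible points

Fix a rational $R$, an accuracy $\varepsilon\in(0,1/4]$ and a probability $\alpha\in(0,1)$. The letter $C$ denotes quantities bounded by a universal polynomial in $L$, $1/\sigma$, $1/\alpha$ and $\log(1/\varepsilon)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such quantities. In Appendix A, in Lemma 2.6 and in the worst-case bounds, they depend on $L$ alone.

We first remove the boundary of $A$ by the substitution

$$
a=\chi(t)=\tfrac12(3t-t^3).
$$

The map $\chi$ is a bijection from $T=[-1,1]$ onto $A$, and it also maps $[-2,2]$ onto $A$. In this section and in Appendix A, we regard $p_j$, $U$ and $\Pi$ as functions of $t\in[-2,2]$, and primes on them denote $t$-derivatives. By Markov's inequality for polynomials, their derivatives up to order four are $O(1)$. The mean output $\mu(t)=\sum_jp_j(t)x_j$ and the marginal profit satisfy

$$
\mu'(t)\asymp1-|t|,\qquad |\Pi'(v,t)|\lesssim1-|t|\qquad(t\in T).\tag{2.1}
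$$

For $y=(v,\rho)$, define the regret $g_y(t)=\rho-U(v,t)$ and the convex set

$$
K=\{y\in\Xi\times[R,\infty):\ g_y\ge0\text{ on }[-2,2]\}.
$$

A point $z=(y,t)\in K\times T$ is *feasible* if $g_y(t)=0$. Feasible points correspond exactly to the feasible pairs of (P), and they do not depend on $\theta$. At such a point $g_y'(t)=0$, and we call $k(z)=g_y''(t)\ge0$ its *curvature*.

For $z\in K\times T$ and $\delta>0$, put $r=\delta+|g_y''(t)|^{1/2}$. We say that $z$ is *$\delta$-feasible* if

$$
g_y(t)\le\delta^2r^2,
$$

and that $\nu\in\mathbb R$ is a *$\delta$-correction* of $z$ if

$$
|\nu|\le\delta,\qquad|g_y'(t)+g_y''(t)\nu|\le\delta^2r.
$$

Thus $\nu$ is an approximate Newton step for the Agent. Both properties persist when $\delta$ increases.

To restore feasibility, we give the Agent a share $\eta\in(0,1/L]$ of the realized profit:

$$
v_j^\eta=v_j+\eta\big(\theta x_j+4-h(v_j)\big).\tag{2.2}
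$$

Let $t^\eta\in T$ be any best response to $v^\eta$, let $\rho^\eta=U(v^\eta,t^\eta)$, and write $z^\eta=(v^\eta,\rho^\eta,t^\eta)$. Lemma A.3 shows that, whenever $V\ge-3$,

$$
\Pi(v,t)\le V+C\sqrt{g_y(t)}\qquad(y\in K,\ t\in[-2,2]).\tag{2.3}
$$

### 2.2. Regular prices

Suppose that (P) is feasible. For each price, fix an optimal point $z^*=z^*(\theta)$, with effort $t^*$ and curvature $k^*$. Since $\Pi_{\theta'}=\Pi_\theta+(\theta'-\theta)\mu$ and $\mu$ is strictly increasing on $T$, the map $\theta\mapsto t^*(\theta)$ is nondecreasing. Measures of sets of prices are outer Lebesgue measures.

**Lemma 2.2.** *Outside a set of measure $\alpha\sigma/2$, every $\theta\in[1,1+\sigma]$ with $V_\theta\ge-2$ satisfies*

$$
|t-t^*|^2\lesssim\big(V-\Pi(v,t)\big)^++\sqrt{g_y(t)}+\varepsilon^2\qquad(y\in K,\ t\in T).\tag{G}
$$

*Proof.* The function $\psi(t)=\log\frac{1+\varepsilon+t}{1+\varepsilon-t}$ increases by at most $\Omega=2\log(3/\varepsilon)$ on $T$. Put $\kappa=\alpha\sigma/(14L\Omega)$. Apply Vitali's covering lemma to the intervals on which the monotone function $\psi\circ t^*$ has average slope above $1/\kappa$. It shows that, outside a set of measure $5\kappa\Omega$,

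$$
|\psi(t^*(\theta'))-\psi(t^*(\theta))|\le|\theta'-\theta|/\kappa\quad\text{for all }\theta'\in[1,1+\sigma].
$$

Discard also the prices within $\kappa\Omega$ of an endpoint. The total discarded measure is at most $\alpha\sigma/2$.

Fix a remaining price with $V_\theta\ge-2$. By symmetry, it suffices to treat $\Delta=t-t^*\ge\varepsilon$. Set $\bar t=t^*+\Delta/2$ and $\theta'=\theta+\kappa(\psi(\bar t)-\psi(t^*))$. Then $t^*(\theta')\le\bar t$, so

$$
-3\le V_{\theta'}\le V_\theta+(\theta'-\theta)\mu(\bar t).
$$

Applying (2.3) at the price $\theta'$ gives

$$
\kappa\big(\psi(\bar t)-\psi(t^*)\big)\big(\mu(t)-\mu(\bar t)\big)\le V_\theta-\Pi_\theta(v,t)+C\sqrt{g_y(t)}.
$$

Let $d=1-|\bar t|\ge\Delta/2$. We have $\psi'\ge1/(4d)$ on $[t^*,\bar t]$ and $\mu'\gtrsim d$ on $[\bar t,\bar t+\Delta/4]$. Hence the left side is $\gtrsim\Delta^2$. ∎

We call a price *good* if $V_\theta\ge-2$ and (G) holds. At a good price, a $\delta$-feasible point can be repaired at a cost of order $\delta^2$, once its correction is taken into account.

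**Lemma 2.3.** *Let $\theta$ be good. Let $z=(y,t)$ be $\delta$-feasible with $\delta$-correction $\nu$, and suppose that $\Pi(z)\ge V-D$, where $D\ge\delta^2+\varepsilon^2$.*

*(i) We have $|\Pi'(z)|\lesssim r+\sqrt D$.*

*(ii) There are $C_2,C_3\lesssim1$ such that, if $r^2\ge C_2D$ and $\eta\in[C_3\delta^2,2C_3\delta^2]$, then $\delta^2\le\eta\le1/L$, the point $z^\eta$ is feasible, and*

$$
|t^\eta-t|\lesssim\delta,\qquad|k(z^\eta)-g_y''(t)|\lesssim\delta r,\qquad\Pi(z^\eta)\ge\Pi(z)+\Pi'(z)\nu-C\delta^2.
$$

*(iii) In all cases, $\Pi(z)+\Pi'(z)\nu\le V+C(\delta^2+\varepsilon^2)$ and $|t-t^*|^2\lesssim D+|\Pi'(z)\nu|$.*

*Proof.* Write $g=g_y$.

(i): We may assume $s=r+\sqrt D\le1$. Lemma A.1(i) and Taylor's formula give $g(t\pm s)\lesssim s^4$. By (2.3), $\Pi(v,t\pm s)\le V+Cs^2$. Hence $|\Pi'(z)|s\lesssim D+s^2\lesssim s^2$.

(ii): For large $C_2$, Lemma A.1(i) gives $g''(t)\ge r^2/4$, and in particular $r\lesssim1$. It also gives $b\gtrsim1$, depending only on $L$, such that

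$$
g''\ge r^2/8\quad\text{on }\mathcal N=[t-br,t+br]\subset[-2,2].
$$

Since $|g'(t+\nu)|\lesssim\delta^2r$, for large $C_2$ the function $g$ has a critical point $\hat t=t+\nu+O(\delta^2/r)$ in $\mathcal N$. This point minimizes $g$ on $\mathcal N$. By (i), $|\Pi'(v,\cdot)|\lesssim r$ on $\mathcal N$, so

$$
\Pi(v,\hat t)=\Pi(z)+\Pi'(z)\nu+O(\delta^2).\tag{2.4}
$$

We claim that the Agent stays in $\mathcal N$. Choose $C_3$ large, and then $C_2$ large in terms of $C_3$. Then $2g(t)\le\eta\le1/L$ and $D\le1$. By Lemma A.3(i), $z^\eta$ is feasible and

$$
\Pi(z^\eta)\ge V-D-r^2/C_3-CC_3\delta^2.
$$

Applying (G) to $z$ and to $z^\eta$ yields

$$
|t^\eta-t|^2\le Cr^2\big(C_3^{-1}+C_3C_2^{-1}+C_2^{-1/2}\big),
$$

with $C$ independent of $C_2$ and $C_3$. Our choices make this at most $b^2r^2$, which proves the claim.

Now $t^\eta$ minimizes $g-\eta\Pi(v,\cdot)$, and $g(t^\eta)\ge g(\hat t)$. Therefore $\Pi(v,t^\eta)\ge\Pi(v,\hat t)$, and the profit bound follows from (2.4) and Lemma A.3(i). The first-order condition $g'(t^\eta)=\eta\Pi'(v,t^\eta)$ gives $|t^\eta-\hat t|\lesssim\eta/r\lesssim\delta$. Finally, $k(z^\eta)=g''(t^\eta)-\eta\Pi''(v,t^\eta)=g''(t)+O(\delta r)$.

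(iii): We may take $D=\max\{V-\Pi(z),\delta^2+\varepsilon^2\}$. If $r^2\ge C_2D$, both claims follow from (ii), the inequality $\Pi(z^\eta)\le V$, and (G) at $z^\eta$.

Otherwise $\sqrt{g(t)}$ and $|\Pi'(z)\nu|$ are $O(\delta\sqrt D)$, and the second claim follows from (G). If $D=\delta^2+\varepsilon^2$, the first follows from (2.3). If $D=V-\Pi(z)$, it follows from $-D+C\delta\sqrt D\le C^2\delta^2$. ∎

The next lemma rests on a simple observation. The average of two contracts induces an effort closer to that of the contract with the larger curvature. If both contracts are nearly optimal, this shift cannot benefit the Principal much.

**Lemma 2.4.** *Let $\theta$ be good. Let $z_1,z_2$ be $\delta$-feasible, with $|t_1-t_2|\le\delta$ and profits at least $V-D$, where $D\ge\delta^2+\varepsilon^2$.*

*(i) We have $|\Pi'(z_2)-\Pi'(z_1)|^2\lesssim D+\delta|\Pi'(z_1)|$.*

*(ii) If $z_1,z_2$ are feasible and their curvatures satisfy $k_1+k_2>0$, then*

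$$
\Pi'(z_1)\,(t_2-t_1)\,\frac{k_2-k_1}{k_2+k_1}\le CD.
$$

*Proof.* Let $\bar z=(\bar y,\bar t)$ be the midpoint. By Lemma A.1,

$$
g_{y_i}(\bar t)\lesssim\delta^2\big(g_{y_i}''(\bar t)+C\delta^2\big),\qquad i=1,2.
$$

Averaging shows that $\bar z$ is $O(\delta)$-feasible. Let $\nu$ be any $O(\delta)$-correction of $\bar z$.

Put $m=\|v_1-v_2\|_{\bar t}$, in the notation of Lemma A.2. By that lemma, $\Pi'(\bar z)$ and $\Pi'(z_2)$ differ from $\Pi'(z_1)$ by $O(m+\delta)$. Expanding $\Pi(z_1)+\Pi(z_2)$ around $\bar t$ and using the same lemma, we obtain

$$
\Pi(\bar z)\ge V-D+\frac{m^2}{8L}-C(\delta m+\delta^2).
$$

Apply Lemma 2.3(iii) to $\bar z$ and absorb the terms in $\delta m$. This gives

$$
\frac{m^2}{16L}+\Pi'(z_1)\nu\le CD.\tag{2.5}
$$

Since $|\nu|\lesssim\delta$, (i) follows.

For (ii), set $\bar r=\delta+\sqrt{k_1+k_2}$. Lemma A.1(ii) gives

$$
g_{\bar y}'(\bar t)=\tfrac14(k_1-k_2)(t_2-t_1)+O(\delta^2\bar r),\qquad g_{\bar y}''(\bar t)=\tfrac12(k_1+k_2)+O(\delta\bar r).
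$$

In particular $\bar r\asymp\delta+|g_{\bar y}''(\bar t)|^{1/2}$. So we may take $\nu=\frac{(t_2-t_1)(k_2-k_1)}{2(k_1+k_2)}$ in (2.5). ∎

We now show that, at most prices, nearly optimal points cannot be widely spread in both effort and curvature.

**Proposition 2.5.** *There is $\Lambda\lesssim1$ such that every good price outside a set of measure $\alpha\sigma/2$ has the following property. For every $D\ge\varepsilon^2$ and all feasible $z',z''$ with profits at least $V-D$,*

$$
|\Pi'(z^*)|\;|t'-t^*|\;|k(z'')-k^*|\le\Lambda D\,\big(k(z'')+k^*\big).\tag{B}
$$

*Proof.* We show that, for large $\Lambda$, the good prices violating (B) have measure at most $C/\Lambda$. The constants in this proof do not depend on $\Lambda$.

*Step 1: classes of prices.* For each violating price, choose witnesses $D,z',z''$. Replacing $z'$ by $z''$ if necessary, assume $|t''-t^*|\le|t'-t^*|$. Round the four numbers

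$$
|\Pi'(z^*)|,\qquad|t'-t^*|,\qquad\frac{|k(z'')-k^*|}{k(z'')+k^*},\qquad1-|t^*|
$$

down to powers of two, denoted $G,\ell,\omega,d$. By (2.1), $G\lesssim d$. The failure of (B) therefore places all four in $[\varepsilon^2/C,C]$.

Group the prices according to $G,\ell,\omega,d$ and the signs of $\Pi'(z^*)$, $t'-t^*$ and $t^*$. There are $O(1)$ classes. Fix one, let $\varsigma$ be its sign of $\Pi'(z^*)$, and increase $D$ to the common value

$$
D=8G\ell\omega/\Lambda.
$$

By (G), $\ell^2\lesssim D$, so $\ell\lesssim G/\Lambda$ and $D\lesssim G^2/\Lambda^2$. For large $\Lambda$ this has three consequences.

- All efforts $t^*,t',t''$ of the class lie in one interval of length $O(d)$, on which $\mu'\asymp d$.
- By Lemma 2.4(i), $\varsigma\Pi'(z'')\ge G/2$.
- By Lemma 2.3(i), applied with $\delta=\varepsilon$, both $k^*$ and $k(z'')$ are $\gtrsim G^2$. Their logarithms are therefore $O(1)$.

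*Step 2: prices with almost the same effort.* Partition $T$ into intervals of length $\ell/4$. Let $\theta_1,\theta_2$ be prices of the class whose optimal efforts lie in the same interval. Adding

$$
V_{\theta_2}\ge V_{\theta_1}-D+(\theta_2-\theta_1)\mu(t_1')\quad\text{and}\quad V_{\theta_1}\ge V_{\theta_2}-(\theta_2-\theta_1)\mu(t_2^*)
$$

gives $(\theta_2-\theta_1)(\mu(t_1')-\mu(t_2^*))\le D$. Here $|t_1'-t_2^*|\ge3\ell/4$, and the sign of $t_1'-t_2^*$ is fixed by the class. Exchanging the two prices, we conclude that

$$
|\theta_2-\theta_1|\lesssim\frac{D}{\ell d}\lesssim\frac{G\omega}{\Lambda d}.\tag{2.6}
$$

*Step 3: the number of intervals.* Suppose that the optimal efforts of the class meet $N_0$ intervals. We can then choose $N\ge N_0/33$ prices $\theta_1<\dots<\theta_N$ in the class with $\Delta_i=t_{i+1}^*-t_i^*\ge8\ell$. Label the two points $z_i^*,z_i''$ as $z_i^+,z_i^-$, in such a way that their curvatures satisfy

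$$
\varsigma(\log k_i^+-\log k_i^-)\ge2\omega.\tag{2.7}
$$

The effort of $z_{i+1}^+$ exceeds that of $z_i^-$ by an amount in $[\Delta_i/2,2\Delta_i]$. Since $V_{\theta_{i+1}}\ge V_{\theta_i}+(\theta_{i+1}-\theta_i)\mu(t_i^*)$, we also have

$$
\Pi_{\theta_i}(z_{i+1}^+)\ge V_{\theta_i}-D-Cd\,\Delta_i(\theta_{i+1}-\theta_i).
$$

Apply Lemma 2.4(ii) to $z_i^-$ and $z_{i+1}^+$ at the price $\theta_i$, and divide by $G\Delta_i$. We obtain

$$
\varsigma\,\frac{k_{i+1}^+-k_i^-}{k_{i+1}^++k_i^-}\le C\Big(\frac\omega\Lambda+\frac{\Delta_i+d(\theta_{i+1}-\theta_i)}G\Big).
$$

The left side equals $\tanh(x/2)$, where $x=\varsigma\log(k_{i+1}^+/k_i^-)=O(1)$. Since $x\le(2+x)\tanh(x/2)$ for $x\ge0$, the same bound holds for $x$ with a larger $C$. Subtracting (2.7) gives, for large $\Lambda$,

$$
\varsigma(\log k_{i+1}^+-\log k_i^+)\le-\omega+C\,\frac{\Delta_i+d(\theta_{i+1}-\theta_i)}G.
$$

The sum over $i$ telescopes, and $\sum_i\Delta_i\le d$. Thus $(N-1)\omega\lesssim1+d/G$, so $N_0\lesssim d/(G\omega)$.

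Together with (2.6), this shows that the class has measure $O(1/\Lambda)$. Summing over the classes and taking $\Lambda=C/(\alpha\sigma)$ completes the proof. ∎

We call a good price *regular* if it satisfies (B).

### 2.3. Computation of optimal contracts

The algorithm maintains a rectangle $I\times J$ containing the pair $(t,k)$ of every optimal point. Given an integer $M$, divide it into $M^2$ equal cells, and set

$$
\delta=|I|/M,\qquad k_+=\max J,\qquad\omega=|J|/k_+,\qquad S=\delta+\sqrt{k_+}.
$$

For a cell $I_c\times J_c$, let $t_0$ be the centre of $I_c$ and consider

$$
\begin{array}{cl}
\displaystyle\operatorname*{maximize}_{y\in K,\ \rho\le2L,\ t\in I_c}&\Pi(v,t)+C_0\big(\delta^2-(t-t_0)^2\big)\\[1mm]
\text{subject to}&g_y(t_0)\le C_1\delta^2\big(g_y''(t_0)+C_1\delta^2\big),\\[1mm]
&\operatorname{dist}\big(g_y''(t_0),J_c\big)\le C_1\delta S,\\[1mm]
&|g_y'(t_0)+k_+(t-t_0)|\le\delta|J|+C_1\delta^2S.
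\end{array}\tag{2.8}
$$

Here $C_0$ and $C_1$ are fixed, sufficiently large polynomials in $L$. In particular, $C_1$ bounds all curvatures. The objective is concave by Lemma A.2(iii), and $g_y$ is affine in $y$. Hence (2.8) is a convex program.

**Lemma 2.6.** *(i) Every feasible point with $(t,k)\in I_c\times J_c$ satisfies the constraints of (2.8).*

*(ii) Every point satisfying these constraints is $O(\delta)$-feasible, with $r\lesssim S$ and $\operatorname{dist}(g_y''(t),J_c)\lesssim\delta S$. It has an $O(\delta)$-correction with $|\nu|\lesssim\delta\omega$.*

*Proof.* (i): Apply Lemma A.1 at $t$, where $g_y=g_y'=0$ and $g_y''=k\in J_c$.

(ii): The first constraint makes $(y,t_0)$ $O(\delta)$-feasible. Lemma A.1(ii) and the second constraint then give the first sentence. If $\omega\ge1/2$, take the correction from Lemma A.1(iii).

If $\omega<1/2$, then $J\subset[k_+/2,k_+]$, so $S\lesssim r$. The last two constraints give

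$$
|g_y'(t)|\lesssim\delta|J|+\delta^2S\lesssim\delta\omega r^2+\delta^2r.
$$

If $|g_y''(t)|\le\delta^2$, take $\nu=0$. Otherwise $|g_y''(t)|\ge r^2/4$, and we take the projection of $-g_y'(t)/g_y''(t)$ onto $[-C\delta\omega,C\delta\omega]$. ∎

**Function $\mathrm{PA}[\theta,R,\varepsilon]$.** Set $\mathrm{LB}=-\infty$. For $M=2,4,8,\dots$, reset $I\times J=T\times[0,C_1]$ and perform the following round $M$ times.

1. Solve (2.8) in every cell. Let $\mathrm{UB}$ be the largest value.
2. For each solution $z$ and each power of two $\eta\in[\delta^2,1/L]$, compute $z^\eta$. If it is feasible and $\Pi(z^\eta)>\mathrm{LB}$, store it and set $\mathrm{LB}=\Pi(z^\eta)$.
3. If $\mathrm{UB}\le-1$, stop and report "$V\le-1$". If $\mathrm{UB}\le\mathrm{LB}+\varepsilon$, stop and return the stored point.
4. Replace $I\times J$ by the smallest rectangle containing the *surviving* cells, that is, those with value at least $\mathrm{LB}$.

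**Theorem 2.7.** *Under Assumption 2.1, Function $\mathrm{PA}$ either returns an exactly feasible pair with profit at least $V_\theta(R)-\varepsilon$, or correctly reports that $V_\theta(R)\le-1$, so that hiring is unprofitable. Moreover:*

*(i) For every $\theta\in[1,1+\sigma]$, its running time is polynomial in $1/\varepsilon$.*

*(ii) If $\theta$ is uniform on $[1,1+\sigma]$, then for every $\alpha\in(0,1)$, with probability at least $1-\alpha$, its running time is polynomial in $1/\sigma$, $1/\alpha$ and $\log(1/\varepsilon)$.*

*Proof.* By Lemma 2.6(i), a cell containing an optimal point always survives. So $\mathrm{LB}\le V\le\mathrm{UB}$ in every round, and the answer is correct. By Appendix B, the rounds with a given $M$ take time polynomial in $M$ and $\log(1/\varepsilon)$. It remains to bound $M$.

(i): Let $z$ be the solution in a cell of value $\mathrm{UB}$. Then $\Pi(z)\ge\mathrm{UB}-C_0\delta^2$ and $g_y(t)\lesssim\delta^2$. If $\mathrm{UB}>-1$ and $\delta\le1/C$, Lemma A.3(i) with $\eta\in[\delta,2\delta]$ gives

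$$
\mathrm{LB}\ge\mathrm{UB}-C\delta.\tag{2.9}
$$

Thus the algorithm stops once $\delta\le\varepsilon/C$. Since $\delta\le2/M$, this proves (i).

(ii): If $V<-2$, then (2.9) forces $\mathrm{UB}\le-1$ once $M\ge C$. By Lemma 2.2 and Proposition 2.5, it therefore suffices to show that the algorithm stops with $M\lesssim1$ at every regular price.

Take $M\ge C$, with $C$ large, and consider a round that does not stop. By (2.9), $\delta\gtrsim\varepsilon$. Put

$$
\ell=|I|,\qquad G=|\Pi'(z^*)|+\ell,\qquad E=G\omega\delta+\delta^2.
$$

Let $z$ be a solution of (2.8) with $\Pi(z)\ge V-CE$, and let $\nu$ be its correction from Lemma 2.6. Apply Lemma 2.4(i) to $z^*$ and $z$ at the scale $O(\ell)$. Since $E+\ell^2\lesssim G\ell$, it gives

$$
|\Pi'(z)-\Pi'(z^*)|\lesssim\sqrt{G\ell},\qquad\text{and hence}\qquad|\Pi'(z)\nu|\lesssim E.\tag{2.10}
$$

*The lower bound.* The solution in a cell of value $\mathrm{UB}$ has profit at least $V-C_0\delta^2$. If Lemma 2.3(ii) applies to it with $D=C\delta^2$, then step 2 finds a feasible point with profit at least $V-CE$. If not, then $r\lesssim\delta$ and $g_y(t)\lesssim\delta^4$, and Lemma A.3(i) with $\eta\in[\delta^2,2\delta^2]$ gives the same conclusion.

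Therefore $\mathrm{LB}\ge V-CE$. The solution in every surviving cell thus has profit at least $V-CE$ and satisfies (2.10). We show that $I$ or $J$ is halved.

*Case 1: $G\omega\le\sqrt M\,\ell$.* Then $E\le2\ell^2/\sqrt M$. By Lemma 2.3(iii), every surviving cell has its efforts within $C\sqrt E+\delta\le\ell/4$ of $t^*$. So $I$ is halved.

*Case 2: $G\omega>\sqrt M\,\ell$.* Then $\ell<G/\sqrt M$ and

$$
E\le2G\omega\ell/M\le2G^2/M.
$$

By (2.10), $|\Pi'|\ge G/2$ at $z^*$ and at every surviving solution. Lemma 2.3(i) then gives $k_+\ge k^*\gtrsim G^2$, and $r\gtrsim G$ at every surviving solution. It follows that $S\lesssim\sqrt{k_+}$ and $\delta S\lesssim|J|/M$.

Lemma 2.3(ii) now applies to every surviving solution. It produces a feasible point with profit at least $V-CE$, whose effort is within $C\ell/M$ of $I_c$ and whose curvature is within $C|J|/M$ of $J_c$.

Suppose that neither $I$ nor $J$ is halved. Then among these feasible points there are $z',z''$ with

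$$
|t'-t^*|\ge\ell/8,\qquad|k(z'')-k^*|\ge|J|/8,\qquad k(z'')+k^*\le3k_+.
$$

Property (B) gives $G\ell\omega\lesssim E\lesssim G\ell\omega/M$, which is impossible for large $M$.

*The number of rounds.* In every round that does not stop, $|I|\gtrsim\varepsilon$. In Case 2, also $|J|=\omega k_+\gtrsim\omega G^2\ge\ell^2\gtrsim\varepsilon^2$. So the number of such rounds is at most a constant multiple of $\log(C/\varepsilon)$, which is less than $M$. ∎

### 2.4. Computation of Nash equilibria

We recall the game of [BHM]. Each Principal $i\in\{1,2\}$ has her own data $(X_i,u_i,c_i)$. She offers a contract together with an effort that is a best response to it. The Agent accepts the offer with the higher expected utility. In case of a tie, he chooses Principal $i$ with probability $\gamma_i$, where $\gamma_1+\gamma_2=1$. The chosen Principal earns her expected profit and the other earns zero.

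Equilibria are in pure strategies. A pair of offers is an *$\varepsilon$-Nash equilibrium* if neither Principal can gain more than $\varepsilon$ by changing her offer.

**Theorem 2.8.** *Suppose that both Principals satisfy Assumption 2.1, and that Principal $i$ has revenue $\theta_iX_i+\varphi_i$, with $\theta_i\in[1,1+\sigma]$ and $\varphi_i\in[0,\sigma]$. There is an algorithm that returns a pair of offers which is an $\varepsilon$-Nash equilibrium for every $(\gamma_1,\gamma_2)$. Moreover:*

*(i) Its running time is always polynomial in $1/\varepsilon$.*

*(ii) If $\theta_1,\theta_2,\varphi_1,\varphi_2$ are independent and uniform, then with probability at least $1-\alpha$ its running time is polynomial in $1/\sigma$, $1/\alpha$ and $\log(1/\varepsilon)$.*

*Proof.* The constants in this proof depend only on $L$. Let $\varepsilon'=\varepsilon/C$, with $C$ large, and let $V_i$ be the value function of Principal $i$ at the price $\theta_i$. Define

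$$
f_i(R)=\max\{V_i(R),-1\}+\varphi_i.
$$

This function is nonincreasing, and it is $C$-Lipschitz by Lemma A.3(iii). The lowest constant wage shows that $f_i(-2L)\ge0$, while $f_i(3L)\le-1/2$. Function PA evaluates $f_i$ within $\varepsilon'$.

Bisect $[-2L,3L]$ according to the computed signs, as in [BHM], until the bracket has length at most $\varepsilon'$. At its left endpoint we have $|f_i|\lesssim\varepsilon'$, so $V_i>-1$ there and PA returns an offer $z_i$. The utility $U_i$ that this offer gives the Agent satisfies $|f_i(U_i)|\lesssim\varepsilon'$.

Say that $U_1\ge U_2$. Let $R$ be the smallest multiple of $\varepsilon'$ strictly above $U_2$. Then $f_1(R)\ge-C\varepsilon'$. Principal 2 offers $z_2$, and Principal 1 offers the output of PA at $R$. The Agent strictly prefers the latter.

Principal 1 earns at least $f_1(R)-\varepsilon'\ge f_1(U_2)^+-C\varepsilon'$, and no deviation gives her more than $f_1(U_2)^+$. Principal 2 earns zero, and no deviation gives her more than $f_2(U_2)^+\le C\varepsilon'$. This proves correctness and (i).

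For (ii), call a run of PA *slow* if it exceeds the bound of Theorem 2.7(ii) for a failure probability $\beta$. At a fixed $R$, this event depends only on $\theta_i$.

The $m$-th bisection point lies in a fixed grid of $2^{m-1}$ points. A grid point $R$ is queried only if $|f_i(R)|\lesssim2^{-m}$. Conditionally on $\theta_i$, this has probability $O(2^{-m}/\sigma)$, because $\varphi_i$ is uniform. Summing over the grid, the $m$-th run is slow with probability $O(\beta/\sigma)$.

The final left endpoint is either a bisection point or the fixed point $-2L$. For either ordering of the Principals, the reservation utility in the last run is a function of the rival's data, so it is independent of the price used in that run. A union bound, with $\beta=\alpha\sigma/(C\log(1/\varepsilon'))$, completes the proof. ∎

## 3. Hardness results

We now show that the perturbation is needed. Fix $h$ and $[\underline v,\overline v]$ as in Assumption 2.1(ii). Normalize the units so that $\underline v<0<\overline v$, $h(0)=0$ and $h(\overline v)>4$, and assume that $h$ is $C^3$ near $0$. This includes the exponential, logarithmic and CRRA utilities. The price is $\theta=1$, and the auxiliary notation of Section 2 is no longer in use.

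The first lemma is a variant of Matsui's construction [Ma].

**Lemma 3.1.** *From a 3-CNF formula with three distinct variables in each clause, one can compute in polynomial time the following rational data: a nonempty polytope $P=\{\zeta\in\mathbb R^N:s_i(\zeta)\ge0,\ 1\le i\le I\}$, an affine function $\psi$ with $\psi\ge1$ on $P$, a number $Q_0$, and a quartic $r$ with negative leading coefficient. They satisfy:*

*(i) The minimum over $P$ of $Q(\zeta)=|\zeta|^2-\psi(\zeta)^2+Q_0$ is $0$ if the formula is satisfiable, and at least $1$ otherwise.*

*(ii) We have $r(t)\le(t^+)^2$ on $\mathbb R$, and $r\circ\psi\ge\psi^2-1/100$ on $P$.*

*Proof.* Let the formula have $m$ variables, and take $N=m^2$ coordinates $\zeta_{ij}$. Impose

$$
\max\{0,\zeta_{ii}+\zeta_{jj}-1\}\le\zeta_{ij}\le\min\{\zeta_{ii},\zeta_{jj}\}.
$$

Give the literals the values $\zeta_{ii}$ and $1-\zeta_{ii}$, and require those of each clause to sum to at least 1. The resulting polytope contains the point with all coordinates equal to $1/2$. With $\beta_i=m9^i$, set

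$$
Q(\zeta)=\sum_{i,j}\beta_i\beta_j(\zeta_{ij}-\zeta_{ii}\zeta_{jj})-\sum_{i,j}\zeta_{ij}(1-\zeta_{ij}).
$$

Let $d_i=\min\{\zeta_{ii},1-\zeta_{ii}\}$. On $P$ we have

$$
\zeta_{ii}-\zeta_{ii}^2\ge d_i/2,\qquad|\zeta_{ij}-\zeta_{ii}\zeta_{jj}|\le\min\{d_i,d_j\},\qquad\zeta_{ij}(1-\zeta_{ij})\le d_i+d_j.
$$

Since $\sum_{j<i}\beta_j\le\beta_i/8$, it follows that $Q\ge\sum_i(\beta_i^2/4-2m)d_i\ge\sum_id_i$. If $Q<1$, rounding the $\zeta_{ii}$ therefore satisfies every clause. Conversely, a satisfying assignment gives $Q=0$.

Put $t_0=10(\sum_i\beta_i)^2$, $\psi=t_0+\sum_i\beta_i\zeta_{ii}$ and $r(t)=t^2-(t-t_0)^4/t_0^2$. Then (ii) holds. Also $Q+\psi^2-|\zeta|^2$ is affine, so a translation of $\zeta$ puts $Q$ in the stated form. ∎

**Theorem 3.2.** *From such a formula one can compute in polynomial time an instance of (P) and a rational $\tau>0$ such that*

$$
V(\tau^9)\ge\tau^9\ \text{ if the formula is satisfiable},\qquad V(-\tau^9)<-\tau^9\ \text{ otherwise}.
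$$

*The instance satisfies Assumption 2.1 with $\sigma=1/2$ and $L$ polynomial in the size of the formula. It has full support, strictly monotone likelihood ratios, and a strictly increasing, strictly convex cost. In particular, deciding whether $V(0)\ge0$ is NP-hard on this class.*

*Proof.* Here $O(\cdot)$ hides factors bounded by $2^{\mathrm{poly}}$ in the size of the formula, independently of a small parameter $\delta$. We take $\delta=2^{-\mathrm{poly}}$ small enough to dominate these factors, and set $\tau=\delta^{10}$. Let $D$ be the least integer with $(3/4)^{D-1}\le\tau^{11}$, and let $\Gamma=D^{-2}$. Thus $D$ is large but polynomially bounded. The symbol $C_h$ denotes constants that depend only on $h$.

*Step 1: the instance.* We write the data in terms of $e=a+(a^2-1)/4$, an increasing bijection of $[-1,1]$. With $b_i=i/(I+1)$, define

$$
N_i(e)=e^6(1-e)^2\prod_{l\ne i}(e-b_l)^2,
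$$

$$
F(e;\lambda,\zeta)=e^2-2\lambda e+e^6\big(2\delta\psi(\zeta)-1\big)+\delta^{-1}\sum_iN_i(e)s_i(\zeta)=:c_0(e)-2\lambda e-f(e)\cdot\zeta.
$$

The Agent will essentially minimize $F$. His deviations to the efforts $b_i$ will enforce $\zeta\in P$, and his deviation to $1$ will enforce $e\le\delta\psi(\zeta)$.

Let $n=3N$ and $\ell_j=j-(n+1)/2$ for $1\le j\le n$. For $1\le k\le N$, let $E_k\in\mathbb R^n$ equal $(1,-2,1)$ on the $k$-th block of three coordinates and vanish elsewhere. The vectors $\mathbf 1,\ell,E_1,\dots,E_N$ are orthogonal. Set $q=\frac12+\frac e4$ and

$$
p_0=1-q,\qquad p_j=\frac qn+\ell_j\big(\tau^5e+\tau^7r(e/\delta)\big)+\tau^6\sum_kf_k(e)E_{kj},
$$

$$
c=\Gamma q+\tau^{10}c_0(e)+B(e),\qquad B(e)=\frac\Gamma{4D}\Big(\frac{1-e}2\Big)^D.
$$

With $H=h''(\Gamma)/(24n)$, take rational outcomes within $\tau^9$ of

$$
x_0=2H\tau^6+H\tau^8(\tfrac12-Q_0),\qquad x_j=h(\Gamma)+\frac{H\tau\ell_j}{|\ell|^2}-2H\tau^6+H\tau^8(\tfrac12-Q_0).
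$$

They are computable in polynomial time, using finite differences for $H$, and they are strictly increasing in $j$. By orthogonality,

$$
\mathbb E[X]=qh(\Gamma)+H\tau^8\big(r(e/\delta)+\tfrac12-Q_0\big)+O(\tau^9).\tag{3.1}
$$

We check the structural claims, with primes now denoting $e$-derivatives. We have $p_j\ge1/(5n)$ and $\mathbb E[X]'\ge h'(0)\Gamma/8$. The degrees are polynomially bounded and the outcomes are close to zero, so Assumption 2.1 holds with polynomial $L$. The ratio $p_1/p_0$ is strictly increasing, and for $1\le j<n$,

$$
p_{j+1}'p_j-p_j'p_{j+1}=\frac{\tau^5}{2n}+O(\tau^6/\delta)>0.
$$

Finally, $c'\ge\Gamma/9$ and $c''\ge-O(\tau^9)$. Since $d^2e/da^2=1/2$, the cost is strictly increasing and strictly convex in $a$.

*Step 2: coordinates for contracts.* Write $v_0=d_0$ and $v_j=\Gamma+d_1+w_j$ for $j\ge1$, with $\sum_jw_j=0$. Define $\zeta$ and $\lambda$ by

$$
E_k\cdot w=\tau^4\zeta_k,\qquad2\tau^{10}\lambda=\tfrac14(d_1-d_0)+\tau^5\,\ell\cdot w.
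$$

Let $m(e)=\sum_{j\ge1}p_jw_j$, so that $m$ and $m'$ are $O(\tau^5|w|)$. Then

$$
\begin{aligned}
U&=d_0+q(d_1-d_0)+m-\tau^{10}c_0-B\\
&=\tfrac12(d_0+d_1)-\tau^{10}F(e;\lambda,\zeta)-B(e)+\tau^7(\ell\cdot w)\,r(e/\delta).
\end{aligned}\tag{3.2}
$$

The expected wage is

$$
qh(\Gamma)+\underbrace{(1-q)h(d_0)+h'(\Gamma)(qd_1+m)}_{\mathcal W}+\underbrace{\sum_{j\ge1}p_j\big[h(v_j)-h(\Gamma)-h'(\Gamma)(v_j-\Gamma)\big]}_{\mathcal R}.\tag{3.3}
$$

If $e=O(\delta)$ and $d_1,w=O(\tau^4)$, Taylor's formula gives

$$
\mathcal R=6H\big(nd_1^2+|w|^2\big)+O(\delta\tau^8).\tag{3.4}
$$

Note also that $6|w|^2\ge\tau^8|\zeta|^2$, and that $B,|B'|\le\tau^{11}$ on $[-1/2,1]$.

*Step 3: satisfiable formulas.* Take $\zeta\in P$ with $Q(\zeta)=0$, and set

$$
\lambda=\delta\psi(\zeta),\qquad w=\frac{\tau^4}6\sum_k\zeta_kE_k,\qquad d_0=2\tau^9,\qquad d_1=d_0+8\tau^{10}\lambda.
$$

Then $\ell\cdot w=0$ and $F(\lambda)+\lambda^2=O(\delta^5)$. For every $b\in[-1,1]$,

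$$
F(b)+\lambda^2\ge(b-\lambda)^2-b^6(1-\lambda)^2+b^6\lambda^2.
$$

If $|b-\lambda|\ge\delta^2$, the right side is at least $\delta^4/2$:

- For $b\le0$, it is at least $\lambda^2$.
- For $0\le b\le1/2$, we have $b^3\le|b-\lambda|/2$.
- For $b\ge1/2$, concavity gives $b-\lambda\ge b^3(1-\lambda)$, so it is at least $\lambda^2/64$.

By (3.2), every best response thus satisfies $e/\delta=\psi(\zeta)+O(\delta)$, and it gives the Agent at least $\tau^9$. Also $\mathcal W=O(\tau^9)$. By (3.1), (3.3) and (3.4), the profit is at least

$$
H\tau^8\big(\tfrac12-\tfrac1{100}-Q(\zeta)-O(\delta)\big)\ge\tau^9.
$$

*Step 4: the converse.* Suppose that an incentive compatible pair has $U\ge-\tau^9$ and $\Pi\ge-\tau^9$. We show that the formula is satisfiable.

First, $e\ne-1$. Otherwise, since $h(v)\ge h'(0)v$, the expected wage would be at least

$$
h'(0)(U+c)\ge h'(0)\Big(\frac\Gamma4+\frac1{4D^3}\Big)-O(\tau^9).
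$$

By (3.1), the expected output would be at most $h'(0)\Gamma/4+C_hD^{-4}+O(\tau^8)$. This contradicts $\Pi\ge-\tau^9$.

Hence $U'\ge0$ at $e$. Put $\bar U=d_0+q(d_1-d_0)+m$. The first line of (3.2) gives

$$
\bar U\ge B-O(\tau^9),\qquad d_0\le\bar U+3|B'|+O(\tau^5|w|+\tau^9).
$$

Let $\kappa=(1-q)(h'(\Gamma)-h'(0))\in[0,C_h\Gamma]$. Using $h(d_0)\ge h'(0)d_0$ and $|B'|\le DB+\tau^{11}$, we find

$$
\mathcal W\ge h'(\Gamma)\bar U-\kappa d_0\ge\Big(h'(0)-\frac{3C_h}D\Big)B-O(\tau^5|w|+\tau^9).
$$

The coefficient of $B$ is positive. So $\Pi\ge-\tau^9$ implies

$$
\mathcal R\le H\tau^8\big(r(e/\delta)+\tfrac12-Q_0\big)+O(\tau^5|w|+\tau^9).\tag{3.5}
$$

Let $Y=\max_j|d_1+w_j|$, so that $d_1,w=O(Y)$. The function $h$ is strongly convex and $r$ is bounded above by $O(1)$. Thus (3.5) gives $Y^2=O(\tau^8+\tau^5Y)$, that is, $Y=O(\tau^4)$. Since $\mathcal R\ge0$, it also gives $r(e/\delta)\ge-O(1)$, whence $e=O(\delta)$. By (3.4) and (3.5),

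$$
|\zeta|^2+Q_0\le r(e/\delta)+\tfrac12+O(\delta).\tag{3.6}
$$

The last term of (3.2) and its derivative are now $O(\tau^{10}\delta^6)$, uniformly in the effort. The Agent's first-order condition gives $\lambda=e+O(\delta^2)$, so $F(e)=O(\delta^2)$. Incentive compatibility then gives $F(b)\ge-O(\delta^2)$ on $[0,1]$. Taking $b=1$ and $b=b_i$, we obtain

$$
e/\delta\le\psi(\zeta)+O(\delta),\qquad s_i(\zeta)\ge-O(\delta).
$$

Hoffman's bound [Ho] states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. For rational data this constant is $2^{\mathrm{poly}}$, by Cramer's rule. So $\zeta$ is within $O(\delta)$ of some $\hat\zeta\in P$. By (3.6) and Lemma 3.1(ii), $Q(\hat\zeta)\le\frac12+O(\delta)<1$. The formula is therefore satisfiable. ∎

**Corollary 3.3.** *It is NP-hard to decide whether the competition game has a Nash equilibrium. It is also NP-hard to compute an $\varepsilon$-Nash equilibrium when $\varepsilon$ is given in binary.*

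*Proof.* Give Principal 1 the instance of Theorem 3.2, and set $\gamma_1=1$. Principal 2 has a single outcome $X_2=0$, the same utility, and cost $a+1$. An offer $v$ from her gives the Agent $v$ and gives her $-h(v)$. Each Principal can guarantee a nonnegative payoff by offering the lowest wage. Consider an $\varepsilon$-Nash equilibrium with $0\le\varepsilon\le\tau^{10}$.

Suppose that the formula is satisfiable. If Principal 2 were chosen, then $h(v)\le\varepsilon$, so $v\le\tau^9$ and Principal 1 could gain $\tau^9$. Hence Principal 1 is chosen. Moreover, $v=0$ and a solution of (P) at $R=0$ form an exact equilibrium.

Suppose that the formula is unsatisfiable. If Principal 1 were chosen, her profit would be at least $-\varepsilon$, so the Agent's utility would be below $-\tau^9$. Principal 2 could then gain $-h(-\tau^9)>\varepsilon$. Hence Principal 2 is chosen, and her offer is strictly preferred.

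If $\varepsilon=0$, this forces $v=\underline v$, since otherwise she would lower her offer. But then Principal 1 wins the Agent at a positive profit with the constant contract $\underline v/2$, because her costs and outcomes are close to zero. So there is no exact equilibrium. ∎

## 4. Conclusion

Under Assumption 2.1, computing optimal contracts to high accuracy is NP-hard, even with a scalar effort and monotone likelihood ratios. This hardness is fragile. At most output prices in any small interval, the optimal contract can be computed and certified in time polynomial in the number of digits. This supplies the global solver required by the equilibrium procedure of [BHM].

The bounds have two limitations. They are polynomial in $L$ rather than in $\log L$, and their exponents are large, so we make no claim about practical speed. The logarithmic bound also uses the order of the real line, in Proposition 2.5. Whether it holds for an effort of dimension two remains open.

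## Appendix A. Properties of the standard Principal-Agent problem

We use the notation of Section 2.1. All constants depend only on $L$. The first two lemmas rely on Glaeser's observation [Gl] that nonnegativity bounds the odd derivatives of a function.

**Lemma A.1.** *Let $(y,t)$ be $\delta$-feasible, and write $g=g_y$.*

*(i) We have $|g'(t)|\lesssim\delta r^2$, $|g'''(t)|\lesssim r$ and $g''(t)\ge-C\delta^2$.*

*(ii) If $|s|\lesssim\delta$ and $t+s\in[-2,2]$, then*

$$
g(t+s)\lesssim\delta^2r^2,\quad g'(t+s)=g'(t)+g''(t)s+O(\delta^2r),\quad g''(t+s)=g''(t)+O(\delta r).
$$

*Moreover $\delta+|g''(t+s)|^{1/2}\asymp r$, so $(y,t+s)$ is $O(\delta)$-feasible when $t+s\in T$.*

*(iii) The point $(y,t)$ has an $O(\delta)$-correction.*

*Proof.* (i): For $0<s\le1$, the inequalities $g(t\pm s)\ge0$ give

$$
\big|g'(t)s+\tfrac16g'''(t)s^3\big|\le\delta^2r^2+\tfrac12g''(t)s^2+Cs^4.
$$

The choices $s=r$ and $s=r/2$ bound $g'''(t)$. Then $s=\delta$ bounds $g'(t)$, and $s=\sqrt{\delta r}$ gives $g''(t)\ge-C\delta r$. Each of these bounds is trivial when the prescribed $s$ exceeds 1. If $g''(t)<0$, the last one and the definition of $r$ give $|g''(t)|\lesssim\delta^2$.

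(ii): The three estimates follow from (i) and Taylor's formula. The third gives both $|g''(t+s)|\lesssim r^2$ and $r^2\lesssim|g''(t+s)|+\delta r$, which prove the last claim.

(iii): Take $\nu=0$ if $|g''(t)|\le\delta^2$, and $\nu=-g'(t)/g''(t)$ otherwise. ∎

**Lemma A.2.** *For $t\in T$, put $\|w\|_t^2=\sum_jp_j(t)w_j^2$. Let $v_1,v_2\in\Xi$.*

*(i) $|\Pi'(v_1,t)-\Pi'(v_2,t)|\lesssim\|v_1-v_2\|_t$.*

*(ii) $\Pi(\frac{v_1+v_2}2,t)\ge\frac12\Pi(v_1,t)+\frac12\Pi(v_2,t)+\frac1{8L}\|v_1-v_2\|_t^2$.*

*(iii) For some $C_0\lesssim1$, the function $\Pi(v,t)-C_0t^2$ is concave on $\Xi\times T$.*

*Proof.* Since $p_j\ge0$ on $[-2,2]$, we have $|p_j'(t)|s\le p_j(t)+Cs^2$ for $0<s\le1$. Hence $|p_j'|\lesssim\sqrt{p_j}$ on $T$, which gives (i). Part (ii) follows from $h''\ge1/L$. For (iii), the second derivative of $\Pi$ in a direction $(w,s)$ is at most

$$
-\|w\|_t^2/L+C|s|\,\|w\|_t+Cs^2\le2C_0s^2.\qquad∎
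$$

**Lemma A.3.** *Let $y=(v,\rho)\in K$ and $t\in[-2,2]$.*

*(i) If $\Pi(v,t)\ge-3$, $\eta>0$ and $2g_y(t)\le\eta\le1/L$, then $z^\eta$ is feasible and $\rho^\eta\ge\rho+\eta/2$. The effort $t^\eta$ minimizes $g_y-\eta\Pi(v,\cdot)$ on $[-2,2]$, and*

$$
\Pi(z^\eta)\ge\Pi(v,t^\eta)-C\eta\ge\Pi(v,t)-g_y(t)/\eta-C\eta.
$$

*(ii) We have $\Pi(v,t)\le\max\{V,-3\}+C\sqrt{g_y(t)}$.*

*(iii) The function $R\mapsto\max\{V(R),-1\}$ is $C$-Lipschitz.*

*Proof.* (i): Since $\eta h'\le1$, the map $v_j\mapsto v_j^\eta$ is nondecreasing. By Assumption 2.1(iv), it does not decrease $\underline v$ and does not increase $\overline v$. So $v^\eta\in\Xi$. The identity

$$
U(v^\eta,\cdot)=\rho-g_y+\eta\big(\Pi(v,\cdot)+4\big)
$$

gives the minimizing property. Evaluated at $t$, it gives $\rho^\eta\ge\rho+\eta/2\ge R$. Since $g_y(t^\eta)\ge0$, minimality yields $\Pi(v,t^\eta)\ge\Pi(v,t)-g_y(t)/\eta$. Finally, each wage changes by $O(\eta)$.

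(ii): This is immediate if $\Pi(v,t)<-3$, if $g_y(t)=0$, or if $g_y(t)>L^{-2}$. Otherwise apply (i) with $\eta=\sqrt{g_y(t)}$.

(iii): The function $V$ is nonincreasing. If $V(R)\ge-1$, applying (i) to an optimal point gives $V(R+\eta/2)\ge V(R)-C\eta$ for $0<\eta\le1/L$. ∎

## Appendix B. Finite precision

The parameters $\theta$ and $\varphi$ are read through their binary digits. For rational $v$, the function $U(v,\cdot)$ is a univariate polynomial with rational coefficients. Its maximum and a maximizer are algebraic numbers, which can be computed and compared exactly in polynomial time [BPR]. Thus the returned pairs are exactly feasible, and the convex function $\max U(v,\cdot)-\rho$ that defines $K$ can be evaluated efficiently.

The ellipsoid method minimizes a Lipschitz convex function, given by an approximate evaluation oracle, over a rational box in time polynomial in the size of the data and the number of digits required [GLS]. Apply it to the maximum of the constraint violations in (2.8) and of $\lambda$ minus the objective, and bisect on $\lambda$. This either proves that the cell is infeasible or returns two objects:

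- a rational point that violates each constraint by at most $\delta^4$;
- an upper bound on the value of (2.8) that exceeds the objective at this point by at most $\delta^4$.

We use this upper bound as the value of the cell. After $\rho$ is raised by $\delta^4$, the point lies in $K$ and satisfies the three displayed constraints with $2C_1$ in place of $C_1$. This is all that Lemma 2.6(ii) uses.

We round $S$ up within a factor of two, and $\mathrm{LB}$ down within $\delta^4$. In (2.2), we round $\theta x_j+4-h(v_j)$ towards zero within $\delta^4$. Then $v^\eta$ is rational and remains in $\Xi$. In the proofs of Lemmas A.3(i) and 2.3(ii), this replaces $\Pi(v,\cdot)$ by a polynomial at $C^2$-distance $O(\delta^4)$. These errors are absorbed by the $O(\delta^2)$ terms and by the margin $\eta/2$ in the participation constraint.

By (2.9), every executed round has $\delta\gtrsim\varepsilon/M$. The endpoints of $I$ and $J$ gain $\log_2M$ bits per round. The $M$ rounds therefore take time polynomial in $M$ and $\log(1/\varepsilon)$.
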